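# How Much Shuffling Does SGD Need? Tight Convergence Rates under Insufficient Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng et al. (2017) asked when an imperfect shuffling algorithm, such as a few Riffle or Top-to-Random shuffles, is good enough for stochastic gradient descent (SGD). They gave a sufficient condition on the total variation distance to a uniform permutation. We determine how far this condition can be improved for sequential SGD on smooth convex problems. Our upper and lower bounds match up to absolute constants for every number of epochs and every number of shuffles.

First, if only the total variation distance is known, their threshold $1/n$ for $n$ instances cannot be relaxed. Second, actual shuffles become good enough long before they mix. After $h$ Riffle shuffles, SGD behaves as if it had $4^h/n$ perfectly shuffled instances. The first $\frac12\log_2 n$ shuffles are therefore worthless in the worst case, and $\log_2 n$ are necessary and sufficient. The threshold for Top-to-Random is $\frac12 n\ln n$. Finally, the inverse Riffle shuffle has exactly the same total variation distance as the Riffle shuffle, but needs only $\frac34\log_2 n$ repetitions for one epoch and $\frac12\log_2 n$ for many epochs.

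## 1 Introduction

SGD is usually run in epochs, each of which reads the training data in a shuffled order. For uniformly random orders, called *sufficient shuffling*, the smooth convex case is now understood. Liu [8] proved that the worst-case error after $S$ epochs on $n$ instances, with the best constant learning rate, is of order $R(n,S)$, where

$$R(N,S)=\min\left\{(NS)^{-1/2},\ (NS^2)^{-1/3}\right\}.$$

Cheap shuffling algorithms do not produce uniform orders. One such algorithm cuts the data into shards and interleaves them at random. Another scatters the instances into random files and concatenates the files. In the language of cards, these are the Riffle shuffle (when the shard sizes are multinomial) and its inverse.

Meng, Chen, Wang, Ma and Liu [11] studied such *insufficient shuffling* through the *shuffling error* $\epsilon$, the total variation distance to the uniform distribution. With $M$ workers and local mini-batch size $b$, their bounds are unaffected if $\epsilon\le\sqrt{bM}/n$. This leaves two questions. Is so small an error necessary? And how many repetitions of a given shuffle does SGD really need?

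We answer both questions for $b=M=1$. First, we prove an upper bound for every shuffling algorithm, in terms of an edit-distance coupling. Second, we construct a three-dimensional example that turns any imbalance of the order into optimization error. Finally, we obtain the following tight rates.

| Shuffling algorithm | Order of the optimal error | Threshold to match sufficient shuffling | Total variation mixing time |
|---|---|---|---|
| Worst one with error $\epsilon$ | $R(\min\{n,1/\epsilon\},S)$ | $\epsilon\asymp 1/n$ | |
| $h$ Riffles | $R(N,S)$, with $N=4^h/n$ clipped to $[1,n]$ | $\log_2 n$ | $\frac32\log_2 n$ |
| $h$ inverse Riffles | $R(n,S)+(2^hS)^{-2/3}$ | $\frac34\log_2 n-\frac14\log_2\min\{S,n\}$ | $\frac32\log_2 n$ |
| $h$ Top-to-Random moves | $R(\min\{n,e^{2h/n}\},S)$ | $\frac12 n\ln n$ | $n\ln n$ |

Complete proofs are in the Appendix.

## 2 SGD with insufficient shuffling and related work

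### 2.1 SGD with insufficient shuffling

We minimize $F=\frac1n\sum_{i=1}^n f_i$ and call the indices *cards*. To avoid rounding, $n$ is a multiple of 4. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, $\nabla f_i$ is 1-Lipschitz, and $\|\nabla f_i\|\le1$. The function $F$ has a minimizer $w^*$ within distance 1 of the initial point $w_0^1$.

A *shuffling algorithm* $A$ is a distribution on permutations $\pi$ of $[n]$, where $\pi(t)$ is the card in position $t$. Epoch $s$ draws an independent $\pi_s\sim A$ and runs

$$w_t^s=w_{t-1}^s-\eta_s\nabla f_{\pi_s(t)}(w_{t-1}^s)\quad(t=1,\dots,n),\qquad w_0^{s+1}=w_n^s.$$

A *tuning* is a deterministic choice of learning rates $\eta_s\in(0,1]$ and of an output $\hat w=\sum_{s=1}^S\sum_{t=1}^n\alpha_t^sw_t^s$. The weights are nonnegative, sum to 1, and are nondecreasing in $t$ for each $s$. This covers the last iterate, every weighted average of end-of-epoch iterates, and the average $\bar w$ of all iterates. We write $\Phi(w)=F(w)-F(w^*)$ and study

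$$\mathcal E_S(A)=\inf_{\text{tunings}}\ \sup_{\text{problems satisfying Assumption 1}}\mathbb E\,\Phi(\hat w).$$

We use the following classical descriptions of card shuffles, with $a=2^h$.

**Riffle** [3]. Let $U_1<\dots<U_n$ be $n$ independent uniform points of $[0,1]$, sorted. Give card $i$ the *stamp* $V_i=aU_i\bmod1$, and order the cards by stamp. This has the law of $h$ Gilbert–Shannon–Reeds shuffles.

**Inverse Riffle** [3]. Give the cards independent uniform labels in $[a]$ and sort by label, keeping the original order within each label. This has the law of $h$ inverse shuffles.

**Top-to-Random** [5]. Let $k$ be the number of empty boxes after $h$ balls are thrown uniformly into $n$ boxes. Given $k$, choose uniformly among the orders in which the last $k$ cards keep their relative order. This has the law of $h$ moves, each reinserting the top card at a uniform position.

### 2.2 Related work

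The closest result is that of Liu [8], which has matching bounds for uniform permutations, a constant learning rate and the average iterate. It does not assume bounded gradients, and it tracks the problem constants that we normalize. The earlier lower bounds in [4, 7, 17, 18] concern uniform, fixed or best-case orders, and do not depend on the amount of shuffling. Upper bounds for general orders, in terms of partial sums of gradients, appear in [9, 13]. Block shuffles are analyzed in [15, 20]. We know of no earlier tight rate for any row of the table.

Several of our ingredients are known. Controlling the bias by coupling and non-expansiveness is due to Nagaraj, Jain and Netrapalli [14] for uniform permutations; see also [6]. Inequality (4) and Lemma 7.1 follow Mishchenko, Khaled and Richtárik [12]. Rajput, Gupta and Papailiopoulos [17] used a non-quadratic function to turn oscillation into bias. Our Riffle coupling uses Nummelin's splitting [16].

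The mixing times in the table are from [1, 3]. Particular features of a deck are known to mix sooner than the whole deck [2].

## 3 Convergence analysis of SGD with a general shuffling algorithm

### 3.1 The upper bound

For two lists of cards, let $\mathrm{ed}(P,P')$ be the least number of insertions and deletions that turns one into the other. For random lists, let $W(P,P')$ be the least value of $\mathbb E\,\mathrm{ed}(P,P')$ over all couplings.

**Definition 3.1.** Let $P_i$ be the list of cards preceding card $i$ in $\pi\sim A$. The *coupling length* of $A$ is

$$\ell(A)=1+\inf_Q\frac1n\sum_{i=1}^nW(P_i,Q),$$

where $Q$ ranges over random lists of distinct cards.

The coupling length measures how much of the history must be edited to hide which card comes next. Taking $Q$ empty shows that $1\le\ell(A)\le n$.

**Theorem 3.2.** For every shuffling algorithm $A$ and every $S\ge1$, we have $\mathcal E_S(A)\lesssim R(n/\ell(A),S)$.

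### 3.2 The lower bound

Call $g\in[-1,1]^n$ a *pattern* if $\sum_i g_i=0$. For $1\le m\le n/2$, its imbalance at scale $m$ is

$$\Delta_m(\pi)=\frac1n\sum_{u=0}^{n/2-m}\left|g_{\pi(u+1)}+\dots+g_{\pi(u+m)}\right|.$$

**Theorem 3.3.** Suppose that $\mathbb E[\Delta_m\mid\mathcal A]\ge\Delta>0$ for some pattern and some set $\mathcal A$ of permutations with probability $p>0$ under $A$. Let $\theta>0$ satisfy $\theta n\max\{1,pS\}\ge1$. Then there is a problem in $\mathbb R^3$ satisfying Assumption 1 on which every tuning has

$$\mathbb E\,\Phi(\hat w)\gtrsim\min\left\{\frac1{\theta nS},\ \frac{p\theta^2\Delta^2}{1+m\theta}\right\}.$$

In the example, one coordinate oscillates with the partial sums of $g$. A second is pushed away from its optimum by every large oscillation and returns only slowly. A third penalizes small learning rates.

We mostly use the theorem through one statistic. Let $\chi$ be the 1-periodic function equal to $(1-|4x-1|)_+$ on $[0,1]$, and put

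$$Z=\sum_{t=1}^n\chi(t/n)\,g_{\pi(t)}.$$

**Corollary 3.4.**

(a) Let $N\ge1$. If $\mathbb E[\,|Z|\mid\mathcal A]\gtrsim n/\sqrt{pN}$ for some pattern and some $\mathcal A$ of probability $p\ge1/N$, then $\mathcal E_S(A)\gtrsim R(N,S)$.

(b) Every shuffling algorithm has $\mathcal E_S(A)\gtrsim R(n,S)$.

## 4 Convergence rate of SGD with a given shuffling error

**Theorem 4.1.** Let $0<\epsilon\le1$ and $S\ge1$. The supremum of $\mathcal E_S(A)$ over all $A$ with shuffling error at most $\epsilon$ is of order $R(\min\{n,1/\epsilon\},S)$.

**Discussion:** A bound on the shuffling error guarantees the rate of sufficient shuffling if and only if $\epsilon\lesssim1/n$. This is the threshold of [11] at $b=M=1$. For $S<1/\epsilon$, the lower bound comes from rare epochs in which the unprojected iterate travels far, so it is a statement about the expected error.

## 5 Convergence rate of SGD with card shuffles

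Throughout this section, $h\ge0$ and $S\ge1$ are arbitrary integers.

### 5.1 The Riffle case

**Theorem 5.1.** For $h$ Riffle shuffles,

$$\mathcal E_S(A)\asymp R(N,S),\qquad N=\min\{n,\max\{1,4^h/n\}\}.$$

The idea is that $aU_{i+j}-aU_i$ fluctuates by about $a\sqrt j/n$. A run of $(n/a)^2$ consecutive cards therefore shares a single random phase. The lower bound puts a periodic pattern on each run. The upper bound shows that editing about one run suffices to make a card's stamp independent of the resulting deck.

### 5.2 The inverse Riffle case

**Theorem 5.2.** For $h$ inverse Riffle shuffles,

$$\mathcal E_S(A)\asymp R(n,S)+(2^hS)^{-2/3}.$$

Here the cards move independently. The only defect is that an epoch consists of $2^h$ short passes, each in the stored order.

### 5.3 The Top-to-Random case

**Theorem 5.3.** For $h$ Top-to-Random moves,

$$\mathcal E_S(A)\asymp R(N,S),\qquad N=\min\{n,e^{2h/n}\}.$$

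### 5.4 Conclusions

Since $R(N,S)\ge(n/N)^{1/3}R(n,S)$ for $N\le n$, the three theorems give the following.

**Corollary 5.4.** The error is within a constant factor of that of sufficient shuffling if and only if

1. $h\ge\log_2n-O(1)$, for Riffles;
2. $h\ge\frac34\log_2n-\frac14\log_2\min\{S,n\}-O(1)$, for inverse Riffles;
3. $h\ge\frac12n\ln n-O(n)$, for Top-to-Random.

**Discussion:** At each threshold the shuffling error still tends to 1 [1, 3]. Moreover, a random permutation and its inverse have the same shuffling error and the same entropy. Yet at $2^h=\sqrt n$ the Riffle has error of order $S^{-2/3}$, the same as with no shuffling, while its inverse is better by a factor of order $n^{1/3}$ for every $S$. Neither quantity therefore determines the convergence rate.

## 6 Conclusion

The total variation condition of [11] is the best possible condition of its kind for sequential smooth convex SGD, but the standard card shuffles reach the optimal rate well before they satisfy it. All our upper bounds use a constant learning rate and the output $\bar w$. Each lower bound uses one problem for all tunings.

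We have not treated mini-batches, non-convex losses, or learning rates that vary within an epoch. For $S>1$, the lower bounds also use the fact that every epoch shuffles the stored order rather than the previous epoch's order.

## References

[1] D. Aldous and P. Diaconis. Shuffling cards and stopping times. *Amer. Math. Monthly*, 1986.

[2] S. Assaf, P. Diaconis and K. Soundararajan. A rule of thumb for riffle shuffling. *Ann. Appl. Probab.*, 2011.

[3] D. Bayer and P. Diaconis. Trailing the dovetail shuffle to its lair. *Ann. Appl. Probab.*, 1992.

[4] J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. arXiv:2303.07160.

[5] P. Diaconis, J. Fill and J. Pitman. Analysis of top to random shuffles. *Combin. Probab. Comput.*, 1992.

[6] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.

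[7] Y. Kim, J. Cha and C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. arXiv:2506.04126.

[8] Z. Liu. Random reshuffling for smooth convex optimization: dominates stochastic gradient descent. arXiv:2611.07406.

[9] Y. Lu, S. Y. Meng and C. De Sa. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.

[10] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[11] Q. Meng, W. Chen, Y. Wang, Z.-M. Ma and T.-Y. Liu. Convergence analysis of distributed stochastic gradient descent with shuffling. arXiv:1709.10432.

[12] K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. arXiv:2006.05988.

[13] A. Mohtashami, S. Stich and M. Jaggi. Characterizing & finding good data orderings for fast convergence of sequential gradient methods. arXiv:2202.01838.

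[14] D. Nagaraj, P. Jain and P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. arXiv:1903.01463.

[15] L. Nguyen, D. Phan and J. Kalagnanam. Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260.

[16] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.

[17] S. Rajput, A. Gupta and D. Papailiopoulos. Closing the convergence gap of SGD without replacement. arXiv:2002.10400.

[18] I. Safran and O. Shamir. How good is SGD with random shuffling? arXiv:1908.00045.

[19] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

[20] L. Xu et al. Stochastic gradient descent without full data shuffle. arXiv:2206.05830.

## 7 Appendix

### 7.1 Basic inequalities

In all upper bounds the learning rate is a constant $\eta\le1$. For a step $w^+=w-\eta\nabla f_i(w)$ and any point $u$, convexity gives

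$$\|w^+-u\|^2\le\|w-u\|^2-2\eta\,(f_i(w)-f_i(u))+\eta^2.\tag{1}$$

Smoothness gives

$$\|\nabla F(u)\|^2\le2\Phi(u),\qquad\Phi(w)\le2\Phi(u)+\|w-u\|^2.\tag{2}$$

Let $w(P)$ be the point reached by processing the list $P$ from the start of the current epoch. An inserted step moves the point by at most $\eta$, and later steps are non-expansive. Hence

$$\|w(P)-w(P')\|\le\eta\,\mathrm{ed}(P,P').\tag{3}$$

Suppose that consecutive steps on a set $I$ of cards lead from $z$ to $z'$, with $\nabla f_i$ evaluated at $w_{(i)}$. Convexity and smoothness give

$$\langle\nabla f_i(w_{(i)}),z'-w^*\rangle\ge f_i(z')-f_i(w^*)-\tfrac12\|w_{(i)}-z'\|^2.$$

Expanding $\|z-w^*\|^2$ around $z'$, we obtain

$$2\eta\sum_{i\in I}(f_i(z')-f_i(w^*))\le\|z-w^*\|^2-\|z'-w^*\|^2-\|z-z'\|^2+\eta\sum_{i\in I}\|w_{(i)}-z'\|^2.\tag{4}$$

Put $r_s=\|w_0^s-w^*\|^2-\|w_n^s-w^*\|^2$, so that $\sum_sr_s\le1$.

For vectors $g_i$ with $\|g_i\|\le1$ and $\sum_ig_i=0$, write $G_t=\sum_{j\le t}g_{\pi(j)}$. Let $\sigma^2(A)$ be the supremum of $\frac1n\sum_{t=1}^n\mathbb E\|G_t\|^2$ over all such vectors.

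**Lemma 7.1.** If $\eta n\le1/10$, then $\mathbb E\,\Phi(\bar w)\lesssim\frac1{\eta nS}+\eta^2\sigma^2(A)$.

*Proof.* Fix an epoch $s$. Put $z=w_0^s$, $\Xi_s=\frac1n\sum_{t=1}^n\|w_t^s-z\|^2$ and $g_i=\frac12(\nabla f_i(z)-\nabla F(z))$. By smoothness,

$$\|w_t^s-z\|\le\eta n\|\nabla F(z)\|+2\eta\|G_t\|+\eta n\sqrt{\Xi_s}.$$

Square, average over $t$ and use (2). Since $\pi_s$ is independent of $z$,

$$\mathbb E\,\Xi_s\le\tfrac12\mathbb E\,\Phi(w_0^s)+13\eta^2\sigma^2.$$

Apply (4) to the whole epoch. Its last sum is at most $2n\Xi_s+2n\|z-z'\|^2$, so $\Phi(w_n^s)\le r_s/(2\eta n)+\Xi_s$. Summing over $s$ and using $\Phi(w_0^1)\le\frac12$ gives

$$\sum_s\mathbb E\,\Phi(w_0^s)\le1+\frac1{\eta n}+26S\eta^2\sigma^2.$$

Finally, $\Phi(\bar w)\le\frac1S\sum_s(2\Phi(w_0^s)+\Xi_s)$ by convexity and (2). ∎

**Lemma 7.2.** Let $1\le N\le n$. Suppose that $\sigma^2(A)\lesssim n^2/N$, and that $\mathbb E\,\Phi(\bar w)\lesssim\frac1{\eta nS}+\frac{\eta n}N$ for all problems and all $\eta\le1$. Then $\mathcal E_S(A)\lesssim R(N,S)$.

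*Proof.* If $S\le N$, then $R(N,S)=(NS)^{-1/2}$, and we take $\eta n=(N/S)^{1/2}$. Otherwise $R(N,S)=(NS^2)^{-1/3}$, and we take $\eta n=\frac1{10}(N/S)^{1/3}$ in Lemma 7.1. ∎

### 7.2 Proof of Theorem 3.2

Write $\ell=\ell(A)$. Suppose that functions $\varphi_i$ on lists of distinct cards are $\lambda$-Lipschitz for $\mathrm{ed}$ and satisfy $\sum_i\varphi_i\equiv0$. Comparing each $P_i$ with the same $Q$ gives

$$\frac1n\sum_i\mathbb E\,\varphi_i(P_i)\le\lambda(\ell-1).\tag{5}$$

First, condition on the start of epoch $s$ and take $\varphi_i(P)=F(w(P))-f_i(w(P))$. By (3) we may take $\lambda=2\eta$. Together with (1) for $u=w^*$, this gives

$$\frac1n\sum_{t=0}^{n-1}\mathbb E\,\Phi(w_t^s)\le\frac{\mathbb E\,r_s}{2\eta n}+\frac\eta2+2\eta(\ell-1).$$

Since $\Phi(w_t^s)\le\Phi(w_{t-1}^s)+\eta$, we get $\mathbb E\,\Phi(\bar w)\le\frac1{2\eta nS}+2\eta\ell$.

Second, take $\varphi_i(P)=(1-|P|/n)\langle g_i,\sum_{j\in P}g_j\rangle$, for which $\lambda=2$. Expanding the squares,

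$$\frac1n\sum_{t=1}^n\|G_t\|^2=\sum_{j=1}^n\frac{n-j+1}n\left(\|g_{\pi(j)}\|^2+2\langle g_{\pi(j)},G_{j-1}\rangle\right)\le n+2\sum_i\varphi_i(P_i).$$

By (5),

$$\sigma^2(A)\le4n\,\ell(A).\tag{6}$$

Now apply Lemma 7.2 with $N=n/\ell$. ∎

### 7.3 Proof of Theorem 3.3

**The problem.** Put $\tau_0=\theta nS\ge1$, $\bar p=\min\{1,pS\}$, and

$$\beta=\frac{n\theta}{4+m\theta},\qquad\delta=\frac1{\sqrt{5\beta(1+pS)}},\qquad\gamma=\frac{\delta\beta p\Delta}{18n\bar p},\qquad\nu=\frac1{2\tau_0}.$$

We have $\beta\ge\frac15\min\{n\theta,n/m\}$, so the hypothesis on $\theta$ gives $\delta\le1$. Also $\gamma\le1$, because $\beta\le n/m$, $\Delta\le m$ and $p\le\bar p$.

Let $H_c(u)=\int_0^u\min\{v_+,c\}\,dv$, and define

$$f_i(x,y,z)=\frac1{10}\Big[g_ix+H_2(x-\delta y)+H_2(-x-\delta y)+H_\gamma(y)+H_\nu(z)\Big].$$

The bracket is convex and 5-smooth, and its gradient has norm at most $3+4\sqrt2<10$. The average $F$ is nonnegative and vanishes at the origin. With $w_0^1=(0,0,1)$, Assumption 1 holds.

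Fix a tuning and write $\hat w=(\hat x,\hat y,\hat z)$. Put $\theta_s=\eta_s/10$, and give iterate $(s,t)$ the clock value $\tau=n\sum_{j<s}\theta_j+t\theta_s$.

**Early outputs.** Every iterate has $z\ge\max\{0,1-\nu\tau\}$. Suppose that the iterates with $\tau\le\tau_0$ have total weight at least $1/4$. Then $\hat z\ge1/8$, so $\Phi(\hat w)\ge H_\nu(1/8)/10\gtrsim1/\tau_0$, and we are done.

Otherwise, since the weights are nondecreasing within epochs, the set

$$\Omega=\{(s,t):t>n/2,\ \tau>\tau_0\}$$

has weight at least $1/4$. We assume this from now on.

**The dynamics.** Let $\psi=(|x|-\delta y)_+$. As long as $y\ge0$ and $\psi\le2$, a step on card $i$ in epoch $s$ is

$$x^+=x-\theta_s(g_i+\psi\,\mathrm{sgn}\,x),\qquad y^+=y+\theta_s(\delta\psi-\min\{y,\gamma\}).$$

Then $y^+\ge0$ and $|x^+|-\delta y^+\le(1-\theta_s)\psi+\theta_s(1+\delta\gamma)\le2$. By induction, these formulas hold at every step.

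Fix $(s,t)\in\Omega$. Let $\Psi$ be the sum of $\theta_j\psi$ over all steps leading to $w_t^s$, where $j$ is the epoch of the step. All iterates up to $w_t^s$ have $y\le\delta\Psi$, and hence $|x|\le\delta^2\Psi+\psi$. Moreover,

$$y_t^s\ge\delta\Psi-\gamma\tau.\tag{7}$$

**Imbalance forces $\Psi$ to be large.** For $j\le s$, let $\Pi_j=\theta_j\sum_{u=0}^{n/2}\psi_u^j$. Since $t>n/2$, we have $\sum_{j\le s}\Pi_j\le\Psi$. The update of $x$ gives

$$\theta_j\Big|\sum_{v=u+1}^{u+m}g_{\pi_j(v)}\Big|\le|x_u^j|+|x_{u+m}^j|+\theta_j\sum_{v=u}^{u+m-1}\psi_v^j.$$

Summing over $0\le u\le n/2-m$ yields $\theta_jn\Delta_m(\pi_j)\le n\delta^2\Psi+(2/\theta_j+m)\Pi_j$. Equivalently,

$$\Pi_j\ge\frac{n\theta_j}{2+m\theta_j}\left(\theta_j\Delta_m(\pi_j)-\delta^2\Psi\right).$$

Let $\mathcal L=\{j\le s:\theta_j\ge\theta/2\}$. The other epochs contribute at most $\tau_0/2$ to the clock, so $\sum_{j\in\mathcal L}\theta_j\ge\tau/(2n)$.

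Let $\xi_j=\mathbf 1\{\pi_j\in\mathcal A\}$. For $j\in\mathcal L$, the last display and $\Pi_j\ge0$ give $\Pi_j\ge\beta\xi_j(\theta_j\Delta_m(\pi_j)-\delta^2\Psi)$. Summing and solving for $\Psi$,

$$\Psi\ge\Psi_0:=\frac{\beta\sum_{j\in\mathcal L}\theta_j\xi_j\Delta_m(\pi_j)}{1+\beta\delta^2\sum_{j=1}^S\xi_j}.$$

Given $\pi_j\in\mathcal A$, the denominator is independent of $\pi_j$ and has mean at most $1+\beta\delta^2(1+pS)=6/5$. Jensen's inequality therefore gives

$$\delta\,\mathbb E\,\Psi_0\ge\frac{\delta\beta p\Delta\tau}{3n}=6\gamma\bar p\tau.\tag{8}$$

**Late outputs.** Let $\mathcal B$ be the event that some $\xi_j$ equals 1. Its probability is at most $\bar p$, and $\Psi_0$ vanishes outside it.

We have $H_\gamma(u)\ge\gamma(u-\gamma/2)_+$ and $\sum_\Omega\alpha_t^s\tau\ge\tau_0/4\ge1/4$. Using (7) on $\Omega$ and $y\ge0$ elsewhere,

$$H_\gamma(\hat y)\ge\gamma\,\mathbf 1_{\mathcal B}\sum_{(s,t)\in\Omega}\alpha_t^s\,(\delta\Psi_0-3\gamma\tau),$$

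where $\Psi_0$ and $\tau$ depend on $(s,t)$. By (8) and $\bar p(1+pS)\le2pS$,

$$\mathbb E\,H_\gamma(\hat y)\ge\tfrac34\gamma^2\bar p\,\tau_0\gtrsim\frac{\beta p\Delta^2}{n^2S}\,\tau_0=\frac{p\theta^2\Delta^2}{4+m\theta}.$$

Since $\Phi(\hat w)\ge H_\gamma(\hat y)/10$, the theorem follows. ∎

### 7.4 Proof of Corollary 3.4

(a) Take $m=n/4$. Counting the windows that contain each position shows that

$$Z=\frac1m\sum_{u=0}^{m-1}\left(g_{\pi(u+1)}+\dots+g_{\pi(u+m)}\right).$$

Thus $\Delta_m\ge|Z|/4$, and Theorem 3.3 applies with $p\Delta^2\gtrsim n^2/N$.

Choose $\theta n=(N/S)^{1/2}$ if $S\le N$, and $\theta n=(N/S)^{1/3}$ otherwise. The condition on $\theta$ is immediate in the first case, and follows from $pS\ge S/N$ in the second. In both cases each term of the minimum is $\gtrsim R(N,S)$.

(b) We use Khintchine's inequality [19]: for independent uniform signs $\varepsilon_j$ and real numbers $x_j$,

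$$\mathbb E\Big|\sum_j\varepsilon_jx_j\Big|\ge\Big(\frac12\sum_j x_j^2\Big)^{1/2}.$$

Take the random pattern $g_i=(\varepsilon_i-\bar\varepsilon)/2$, where $\bar\varepsilon$ is the mean of the signs. Since $\sum_t\chi(t/n)=n/4$, we have $Z=\frac12\sum_t(\chi(t/n)-\frac14)\varepsilon_{\pi(t)}$. As $\chi(t/n)=0$ for $t>n/2$, we get $\mathbb E|Z|\ge\sqrt n/16$. Some fixed choice of signs does at least as well. Apply (a) with $p=1$ and $N=n$. ∎

### 7.5 Proof of Theorem 4.1

**Upper bound.** Generate a uniform order from independent uniform stamps $V_i$. Let $Q$ list the cards whose stamps are below an independent uniform point $v$.

Redraw the stamp of card $i$, and let $v$ be its old stamp. This couples $Q$ with $P_i$ at distance at most 1. So the uniform distribution has $\ell\le2$.

An order with shuffling error at most $\epsilon$ can be coupled to equal a uniform order with probability at least $1-\epsilon$. Edit distances are at most $2n$, so $\ell(A)\le2+2n\epsilon$. Apply Theorem 3.2.

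**Lower bound.** Let $A$ keep the stored order with probability $\epsilon$, and shuffle uniformly otherwise. Let $g_i=1$ for $i\le n/2$ and $g_i=-1$ for $i>n/2$. On $\mathcal A=\{\mathrm{id}\}$ we have $Z=n/4$. Corollary 3.4(a) gives the bound $R(1/\epsilon,S)$, and part (b) gives $R(n,S)$. ∎

### 7.6 Proof of Theorem 5.1

**Upper bound.** By Theorem 3.2 and $\ell\le n$, it suffices to prove $\ell(A)\lesssim1+n^2/a^2$. Let $Q$ list, in order, the cards whose Riffle stamps are below an independent uniform point $v$.

*Step 1: independent coordinates around a card.* Write $U_l=(E_1+\dots+E_l)/\Gamma$, where $E_1,\dots,E_{n+1}$ are independent standard exponentials with sum $\Gamma$. Chebyshev's inequality gives $\mathbb P(\Gamma>4n)\le1/n$.

Fix a card $i$ and put $k_i=\min\{i,n+1-i\}$. For $1\le j\le k_i$, define

$$D_j=E_{i+1-j}+E_{i+j},\qquad X_j=E_{i+1-j}/D_j.$$

These variables are all independent. Each $X_j$ is uniform on $[0,1]$, and $\mathbb P(D_j\ge1)=2/e>1/2$. For $j>k_i$, let $(D_j,X_j)$ be further independent copies, which have no effect on the deck.

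Let $\mathcal G$ be generated by all the $D_j$ and the unpaired exponentials. Then $\Gamma$ is $\mathcal G$-measurable, and

$$aU_i=(\text{a }\mathcal G\text{-measurable term})+\sum_{j\le k_i}\frac{aD_j}\Gamma X_j.$$

Given $\mathcal G$, the variable $X_j$ affects only the stamps of cards $l$ with $|l-i|<j$.

*Step 2: a group of coordinates randomizes the stamp.* Let $L=2+\lceil80n^2/a^2\rceil$. Cut the positive integers into consecutive groups, each ending at its $L$-th index with $D_j\ge1$. For a group $K$, let

$$Y_K=\sum_{j\in K}\frac{aD_j}\Gamma X_j\bmod1.$$

We use the inequality $|\sin y/y|\le(1+y^2/3)^{-1/2}$. For $0<|y|<\pi$ it follows from the series $\csc^2y=y^{-2}+\frac13+\cdots$, whose coefficients are positive. For $|y|\ge\pi$ it follows from $|\sin y|\le1$.

Suppose that $\Gamma\le4n$, and put $x_0=a/(4n)$, so that $Lx_0^2\ge5$. Given $\mathcal G$, the Fourier coefficient of $Y_K$ at an integer $r\ne0$ has modulus at most

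$$(1+3r^2x_0^2)^{-L/2}\le\frac2{3Lx_0^2r^2}\le\frac2{15r^2}.$$

These bounds sum to less than $1/2$. Hence $Y_K$ has a conditional density $p_K\ge1/2$.

Independently for each group, *mark* $K$ with probability $1/(2p_K(Y_K))$. If $\Gamma>4n$, mark the groups by fair coins instead. Given $\mathcal G$, the marks are independent fair coins in either case. When $\Gamma\le4n$, the variable $Y_K$ is uniform given that $K$ is marked.

Let $J$ be the last index of the first marked group. The law of $J$ does not depend on $i$. A group has mean length at most $2L$, so $\mathbb EJ\le4L$.

*Step 3: the coupling.* Condition on $\mathcal G$ and the marks. The vectors $(X_j)_{j\in K}$ remain independent across groups.

If $J\le k_i$ and $\Gamma\le4n$, redraw the vector of the first marked group from its conditional law. Call the new stamps $V'$, and set $v=V_i$. The discarded $Y_K$ is uniform, so $v$ is uniform and independent of $V'$. Fewer than $2J$ stamps have changed, so the list built from $(V',v)$ is within distance $4J$ of $P_i$.

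Otherwise, take $V'=V$ and a fresh uniform $v$. Both lists are then prefixes of one deck, and their distance is at most $n$.

Overall, $V'$ has the law of $V$, and $v$ is uniform and independent of it. Therefore

$$W(P_i,Q)\le4\,\mathbb EJ+n\,\mathbb P(J>k_i)+1.$$

Each value of $k_i$ occurs at most twice, so $\sum_i\mathbb P(J>k_i)\le2\,\mathbb EJ$. Averaging over $i$ gives $\ell(A)\le2+24L$, as required.

**Lower bound.** Let $q=\lfloor n/a\rfloor$. If $q<10^4$, then $N\asymp n$ and Corollary 3.4(b) suffices. Otherwise put

$$k=q\min\{a,\lfloor10^{-4}q\rfloor\}.$$

Then $k\le n$, $k\le10^{-4}q^2$, and $k\gtrsim\min\{n,n^2/a^2\}=n/N$.

*Step 1: one block.* Consider the cards $i,\dots,i+k-1$, and let $0\le j<k$. The difference $U_{i+j}-U_i$ has mean $j/(n+1)$ and variance at most $j/(n+1)^2$. Since $\frac1{q+1}\le\frac a{n+1}\le\frac1q$,

$$\mathbb E\left|a(U_{i+j}-U_i)-j/q\right|\le\sqrt k/q+k/q^2\le0.0101.$$

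As an unordered set, the stamps are $n$ independent uniform points, and $\pi^{-1}(l)/n$ is their empirical distribution function $\hat F$ evaluated at $V_l$. The inequality $\mathbb P(\sup_x|\hat F(x)-x|>y)\le2e^{-2ny^2}$ from [10] gives

$$\mathbb E\,|\pi^{-1}(l)/n-V_l|\le2/\sqrt n\le0.02.$$

Since $\chi$ is periodic and 4-Lipschitz, we obtain

$$\mathbb E\left|\chi(\pi^{-1}(i+j)/n)-\chi(V_i+j/q)\right|\le1/8.$$

Let $\omega(x)=\cos2\pi x+\sqrt{-1}\,\sin2\pi x$. The periodic function $\omega\chi$ is 11-Lipschitz, and $|\int_0^1\omega\chi|=2/\pi^2$. As $q$ divides $k$, comparison with this integral shows that, for every value of $V_i$,

$$\Big|\sum_{j=0}^{k-1}\omega(j/q)\,\chi(V_i+j/q)\Big|\ge k\Big(\frac2{\pi^2}-\frac{11}q\Big)\ge\frac k5.$$

Combining the last two displays,

$$\mathbb E\Big|\sum_{j=0}^{k-1}\omega(j/q)\,\chi(\pi^{-1}(i+j)/n)\Big|\ge\frac k{20}.$$

Either the real or the imaginary part of this sum has expected absolute value at least $k/40$. Let $g_{i+j}$ be the corresponding part of $\omega(j/q)$. These values sum to zero over the block.

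*Step 2: many blocks.* Use $n'=\lfloor n/k\rfloor\ge n/(2k)$ disjoint blocks, and set $g=0$ on the remaining cards. Multiply each block by an independent uniform sign. By the Khintchine and Cauchy–Schwarz inequalities,

$$\mathbb E|Z|\ge\frac1{\sqrt{2n'}}\cdot\frac{n'k}{40}\ge\frac{\sqrt{nk}}{80}\gtrsim\frac n{\sqrt N}.$$

Fix signs that attain this bound, and apply Corollary 3.4(a) with $p=1$. ∎

### 7.7 Proof of Theorem 5.2

**Upper bound for $S\le n$.** Put $\mu=n/a$ and fix an epoch $s$. Let $\lambda_i$ be the label of card $i$, let $I_j$ be the set of cards with label $j$, and let $z_j$ be the iterate after $I_1,\dots,I_j$.

Redrawing $\lambda_i$ moves every $z_j$ by at most $2\eta$, by (3), and makes these points independent of the old label. So for every 1-Lipschitz function $\varphi$,

$$\Big|\mathbb E\,\varphi(z_{\lambda_i})-\frac1a\sum_{j=1}^a\mathbb E\,\varphi(z_j)\Big|\le2\eta.\tag{9}$$

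The variable $|I_{\lambda_i}|-1$ is binomial with mean at most $\mu$, so $\mathbb E|I_{\lambda_i}|^2\le3(1+\mu^2)$. The iterates just before and just after card $i$ are within $\eta|I_{\lambda_i}|$ of $z_{\lambda_i}$.

Sum (4) over the sets $I_j$, and use (9) with $\varphi=f_i$. This gives

$$\bar\Phi_s:=\frac1a\sum_j\mathbb E\,\Phi(z_j)\le\frac{\mathbb E\,r_s}{2\eta n}+2\eta+\frac32\eta^2(1+\mu^2).$$

By (2), and by (9) with $\varphi=\Phi$,

$$\frac1n\sum_{t=1}^n\mathbb E\,\Phi(w_t^s)\le2\bar\Phi_s+4\eta+3\eta^2(1+\mu^2).$$

Hence $\mathbb E\,\Phi(\bar w)\lesssim\frac1{\eta nS}+\eta+\eta^2\mu^2$. With $\eta=\min\{(nS)^{-1/2},(nS\mu^2)^{-1/3}\}$, this is $\lesssim(nS)^{-1/2}+(aS)^{-2/3}$.

**Upper bound for $S>n$.** Order the pairs in $[a]\times[n]$ lexicographically. Let $B_t$ be the set of cards $i$ for which $(\lambda_i,i)$ is among the first $at$ pairs. This set is a prefix of the deck, and $\mathbb E|B_t|=t$.

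Cards belong to $B_t$ independently, with probabilities that differ by at most $1/a$. For zero-sum vectors $g_i$ of norm at most 1, it follows that

$$\mathbb E\Big\|\sum_{i\in B_t}g_i\Big\|^2\le\mu^2+\frac n4,\qquad\mathrm{Var}\,|B_t|\le\frac n4.$$

Since $\|G_t\|\le\|\sum_{i\in B_t}g_i\|+\big||B_t|-t\big|$, we get $\sigma^2(A)\le n+2\mu^2$. Lemma 7.1 with $\eta=\frac1{10}(nS(n+\mu^2))^{-1/3}$ now gives error $\lesssim(nS^2)^{-1/3}+(aS)^{-2/3}$.

**Lower bound.** Corollary 3.4(b) gives the term $R(n,S)$. If $n<16a$, the other term is $\lesssim R(n,S)$.

Otherwise let $m=\lfloor n/(16a)\rfloor\ge1$. Let $g_i=1$ for $i\le n/2$ and $g_i=-1$ for $i>n/2$. The sequence $g_{\pi(t)}$ changes sign fewer than $2a$ times. There are at least $7n/16$ windows in the definition of $\Delta_m$, and at most $2am\le n/8$ of them contain a sign change. So $\Delta_m\ge m/4$ always.

Apply Theorem 3.3 with $p=1$ and $\theta nS=(aS)^{2/3}$. Then $m\theta\asymp(aS)^{-1/3}$, and both terms of the minimum are of order $(aS)^{-2/3}$. ∎

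### 7.8 Proof of Theorem 5.3

Call the last $k$ cards *stuck* and the others *free*. We have $\bar k:=\mathbb Ek=n(1-1/n)^h$. Also $\mathrm{Var}\,k\le\bar k$, because the events that different boxes are empty are negatively correlated.

If $h\le n\ln n$, then $\bar k\asymp ne^{-h/n}$. Otherwise $\bar k\le1$ and $N=n$. In both cases,

$$n+\mathbb Ek^2\asymp n+\bar k^2\asymp n^2/N.\tag{10}$$

**Upper bound.** We check the two hypotheses of Lemma 7.2.

Permuting the stuck cards uniformly among their positions makes the deck uniform, and changes each $G_t$ by at most $2k$. The uniform deck has $\sigma^2\le8n$, by (6) and Section 7.5. Hence $\sigma^2(A)\lesssim n+\mathbb Ek^2\asymp n^2/N$.

For the other hypothesis, condition on $k$ and on the start of epoch $s$. Draw $n$ independent uniform stamps. Give the first $n-k$ to the free cards, and give the other $k$, sorted, to the stuck cards. Ordering by stamp produces the required deck.

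Let $w(x)$ be the iterate after all cards with stamps below $x$. Let $u,v,v'$ be further independent uniform points, and put

$$\bar\Phi=\mathbb E\,\Phi(w(u)),\qquad\rho=\left(\mathbb E\|w(u)-w(v)\|^2\right)^{1/2},\qquad\Lambda=k(\rho+4\eta k).$$

Inequality (3) has two consequences.

(i) Deleting a free card $i$ changes the path $w(\cdot)$ by at most $\eta$, and makes it independent of $V_i$.

(ii) Deleting all stuck cards changes the path by at most $\eta k$, and makes it independent of their stamps. As an unordered set, those stamps are independent and uniform. Therefore $\mathbb E\sum_{i\text{ stuck}}\|w(V_i)-w(u)\|\le\Lambda$.

Replace $V_i$ by $u$ in each term $f_i(w(V_i))$, using (i) for the free cards and (ii) for the stuck ones. Together with (1), this gives

$$n\bar\Phi-2\eta n-\Lambda\le\mathbb E\sum_i\big(f_i(w(V_i))-f_i(w^*)\big)\le\frac{\mathbb E\,r_s}{2\eta}+\frac{\eta n}2.\tag{11}$$

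To bound $\rho$, suppose that $u<v$, and sum (1) over the steps between $u$ and $v$ with reference point $w(u)$. By the symmetry between $u$ and $v$,

$$\rho^2\le4\eta\,\mathbb E\sum_i\mathbf 1\{u\le V_i<v\}\big(f_i(w(u))-f_i(w(V_i))\big)+\eta^2n.$$

Replace $V_i$ by $v'$ in each summand. By (i), this changes the expectation by at most $4\eta$ for each free card. By (ii), the total change for the stuck cards is at most $\Lambda+k\rho\le2\Lambda$. The new sum has expectation

$$n\,\mathbb E\big[\mathbf 1\{u\le v'<v\}\,\big(F(w(u))-F(w(v'))\big)\big]\le n\bar\Phi.$$

Thus $\rho^2\le4\eta n\bar\Phi+17\eta^2n+8\eta\Lambda$. Since $8\eta\Lambda\le\rho^2/2+64\eta^2k^2$, we get

$$\rho^2\le8\eta n\bar\Phi+34\eta^2n+128\eta^2k^2,$$

and therefore

$$\Lambda\le\frac{\rho^2}{16\eta}+8\eta k^2\le\frac{n\bar\Phi}2+3\eta n+16\eta k^2.$$

Substituting in (11),

$$\bar\Phi\le\frac{\mathbb E\,r_s}{\eta n}+11\eta+\frac{32\eta k^2}n.$$

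The number of stamps below $u$ is uniform on $\{0,\dots,n\}$ and independent of the order of the deck. Hence $\frac1n\sum_{t=1}^n\mathbb E\,\Phi(w_t^s)\le2\bar\Phi$. Removing the conditioning, averaging over the epochs and using (10), we obtain $\mathbb E\,\Phi(\bar w)\lesssim\frac1{\eta nS}+\frac{\eta n}N$. Lemma 7.2 applies.

**Lower bound.** If $\bar k\le\max\{\sqrt n,48\}$, then $N\asymp n$ by (10), and Corollary 3.4(b) suffices.

Otherwise let $k_0=\lfloor\bar k/8\rfloor$ and $g_i=\mathbf 1\{i>n-k_0\}-k_0/n$. By Chebyshev's inequality, $k\ge\bar k/2$ except with probability $4/\bar k$.

Given such a $k$, the number of stuck cards in the second half of the deck is hypergeometric, with mean $k/2$ and variance at most $k/4$. It is therefore at least $k/4\ge k_0$, except with probability $8/\bar k$.

The stuck cards keep their order. So with probability at least $3/4$, the last $k_0$ cards all lie in the second half, and then $|Z|=k_0/4$. Hence $\mathbb E|Z|\gtrsim\bar k\asymp n/\sqrt N$, and Corollary 3.4(a) with $p=1$ completes the proof. ∎
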